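# The Optimal Composition Law for Abstractions of Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rischel attached an error, measured in Jensen–Shannon distance, to every abstraction between finite causal models, and showed that it is subadditive under composition. We replace subadditivity by the best possible bound, for any number of steps and any values of the individual errors. More generally, we determine exactly which families of errors occur in a commutative diagram of abstractions. Both results come from one fact about probability: for any two distributions on a finite set, there is a short map from all distributions on that set to the Bernoulli distributions which preserves the Jensen–Shannon distance between the given two. We also obtain the optimal bound when the steps are measured in Kullback–Leibler divergence, and extend the composition law to exact limits of finite models.

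## 1 Introduction

> The least initial deviation from the truth is multiplied later a thousandfold.
>
> Aristotle, *On the Heavens*

A detailed model is seldom simplified all at once. Usually it passes through several stages, each checked only against the one before. How wrong can the final model be? Rubenstein et al. [17] showed that a composite of exact transformations is exact. Rischel [15] assigned an error $e(\alpha)\in[0,1]$ to every abstraction $\alpha$ of finite causal models, and proved that

$$e(\beta\alpha)\le e(\alpha)+e(\beta).$$

This inequality [15, Proposition 3.19 and Lemma 4.19] is what makes causal models an enriched category, and it is also the central result of Rischel–Weichwald [16]. Since then, Lorenz–Tull [9] have unified many notions of exact abstraction, and Méloux et al. [12] have bounded composites for a different error by the triangle inequality for total variation. To our knowledge, the optimal bound for Rischel's error has not been determined.

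Subadditivity comes from the theorem of Endres–Schindelin [2] that $d=\sqrt{\mathrm{JSD}}$ is a metric. No higher power of $\mathrm{JSD}$ is a metric [14]. However, the kernel $1-\mathrm{JSD}$ is positive definite [6, 10], so distributions lie on a sphere in Hilbert space. The triangle inequality for angles then improves the bound $a+b$ to

$$S(a,b)=a\sqrt{1-b^2/2}+b\sqrt{1-a^2/2}.\tag{1}$$

This is the strongest bound we know how to extract from earlier work.

There is also a large literature on sharp inequalities between divergences of a *single pair* of distributions. Harremoës–Vajda [5] and Guntuboyina–Saha–Schiebinger [4] reduce such problems to small sample spaces, and two outcomes are known to suffice in several cases [1, 3, 13]. Composition involves a whole chain of distributions, and the number of constraints grows with its length.

We show that two outcomes nevertheless always suffice. Identify $t\in[0,1]$ with the *coin* $\mathrm{Bern}(t)$, and let $T_a(s)$ be the largest coin within distance $a$ of $s$. We prove that

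$$e(\alpha_n\cdots\alpha_1)\le\max_{0\le s\le1}d\big(s,\;T_{a_n}\cdots T_{a_1}(s)\big),\qquad a_i=e(\alpha_i),$$

and that equality is attained for every $(a_1,\dots,a_n)\in[0,1]^n$ (Theorem 4.7). For two inexact steps, this bound is always strictly smaller than (1). It is a special case of Theorem 4.5, which describes all the constraints among the errors in a commutative diagram.

### 1.1 Guide to reading

Section 2 fixes the small amount of categorical language we need. Section 3 contains the main work and does not mention causal models. Its conclusion is Theorem 3.12, and the key step is Lemma 3.10. Section 4 deduces the results on abstractions and compares them with the earlier bounds. Section 5 passes to infinite models. Readers willing to accept Proposition 3.11 and Theorem 3.12 can skip the proofs in Section 3.

## 2 Category theory

**Definition 2.1** ([15]). An $\mathsf{Err}$-*category* is a category in which each morphism $f$ has an error $e(f)\in[0,\infty]$, such that identities have error zero and $e(gf)\le e(f)+e(g)$. A morphism of error zero is *exact*.

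**Definition 2.2.** An *$n$-step composition law* is a function $F$, nondecreasing in each variable, such that $e(f_n\cdots f_1)\le F(e(f_1),\dots,e(f_n))$ for all composable $f_1,\dots,f_n$.

**Definition 2.3.** Let $P$ be a finite partially ordered set. A *diagram of shape $P$* is a functor out of $P$. It consists of objects $M_k$ for $k\in P$, and morphisms $\alpha_{kl}:M_k\to M_l$ for $k\le l$, with $\alpha_{kk}=1$ and $\alpha_{lm}\alpha_{kl}=\alpha_{km}$. Its *error pattern* is the family $(e(\alpha_{kl}))_{k<l}$.

A chain of $n$ morphisms is a diagram of shape $\{0<\dots<n\}$. So the possible error patterns determine, in particular, the smallest composition laws.

## 3 Probability theory

Throughout, $\mathcal X$ is a finite set and $\Delta(\mathcal X)$ is the set of distributions on it. We write $\lg$ for the base two logarithm, and $h(t)=-t\lg t-(1-t)\lg(1-t)$. "Homogeneous" means positively homogeneous of degree one.

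### 3.1 Divergences

Let $f:(0,\infty)\to\mathbb R$ be $C^2$, with $f''>0$ and $f(1)=f'(1)=0$. The *divergence* generated by $f$ is

$$D(p,q)=\sum_{\omega\in\mathcal X}\delta(p(\omega),q(\omega)),\qquad \delta(x,y)=yf(x/y).$$

Here $\delta(0,0)=0$, and $\delta(x,0)$ and $\delta(0,y)$ are defined as limits. We use the following standard facts [8]. The function $D$ takes values in $[0,\infty]$ and vanishes exactly on the diagonal. It is jointly convex and lower semicontinuous. It satisfies *data processing*: applying one Markov kernel to both arguments does not increase it.

The reversed divergence $D^*(p,q)=D(q,p)$ is generated by $f^*(u)=uf(1/u)$.

**Definition 3.1.** The divergence $D$ is *admissible* if $\rho(u)=1/(uf''(u))$ is concave on $(0,\infty)$. Its *resistance* is $r(\xi,\zeta)=\xi\rho(\zeta/\xi)$.

The name comes from the Hessian of $\delta$. At $(x,y)$, evaluated on the vector $(xv,yv')$, it equals

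$$\frac{x^2f''(x/y)}{y}\,(v-v')^2=\frac{(v-v')^2}{r(1/x,1/y)},\tag{2}$$

which is the power dissipated by a resistor.

**Example 3.2.** Put $K(p,q)=\sum_\omega p(\omega)\lg\frac{2p(\omega)}{p(\omega)+q(\omega)}$, a continuous function of $(p,q)$. The *Jensen–Shannon divergence* and *distance* are

$$\mathrm{JSD}(p,q)=\tfrac12\big(K(p,q)+K(q,p)\big),\qquad d=\sqrt{\mathrm{JSD}}\le 1.$$

Here $\rho(u)=(2\ln2)(1+u)$, so $\mathrm{JSD}$ is admissible. So are the divergences with $f''(u)=u^{\theta-2}$ for $0\le\theta\le1$, where $\rho(u)=u^{1-\theta}$. These include Kullback–Leibler divergence in both directions and squared Hellinger distance.

**Lemma 3.3.** If $D$ is admissible, then so are $D^*$ and all positive multiples of $D$. The functions $f'$ and $(f^*)'$ are strictly increasing and concave. The resistance is homogeneous, concave, and nondecreasing in each variable.

*Proof.* The claim about multiples is clear. As the perspective of a concave function, $r$ is homogeneous and concave. A positive concave function on $(0,\infty)$ is nondecreasing, which gives the monotonicity of $r$ and $\rho$. Hence $f''=1/(u\rho)$ is positive and decreasing. Finally, the function $\rho$ belonging to $f^*$ is $u\rho(1/u)=r(u,1)$, which is concave. □

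**Lemma 3.4.** If $s\le s'\le t'\le t$ are coins, then $D(s',t')\le D(s,t)$ and $D(t',s')\le D(t,s)$. Moreover, $\mathrm{JSD}(s,-)$ is strictly increasing on $[s,1]$.

*Proof.* In each variable, $D$ is convex, nonnegative and zero only on the diagonal. So it increases away from the diagonal, strictly where it is finite. □

**Definition 3.5.** For $a\in[0,\infty]$, let $U^D_a(s)=\max\{t\in[s,1]:D(s,t)\le a\}$. We put $T_a=U^{\mathrm{JSD}}_{a^2}$.

The maximum exists by lower semicontinuity. By Lemma 3.4, $U^D_a$ is nondecreasing, and

$$\text{for } s\le t:\qquad D(s,t)\le a\iff t\le U^D_a(s).\tag{3}$$

It is also right continuous. Indeed, if $s_k\downarrow s$ and $U^D_a(s_k)\downarrow t$, then $D(s,t)\le a$ by lower semicontinuity, so $t\le U^D_a(s)$.

### 3.2 The shadow of a pair of distributions

We first choose the two coins which will stand in for the ends of a chain.

**Definition 3.6.** A *shadow* of a pair $p\ne q$ in $\Delta(\mathcal X)$ is a pair of coins $s<t$ with $K(s,t)=K(p,q)$ and $K(t,s)=K(q,p)$. In particular, $d(s,t)=d(p,q)$.

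Let $\mu_{p,q}$ be the law of $w=q(\omega)/(p(\omega)+q(\omega))$ when $\omega$ is drawn from $(p+q)/2$. This is a probability measure on $[0,1]$ with mean $1/2$. For homogeneous $g$,

$$\sum_\omega g(p(\omega),q(\omega))=2\int g(1-w,w)\,d\mu_{p,q}(w).\tag{4}$$

It follows that $s<t$ is a shadow exactly when $\mu_{s,t}$ and $\mu_{p,q}$ give the same integral to every function in

$$V=\operatorname{span}\{1,\;w,\;w\ln w,\;(1-w)\ln(1-w)\}.$$

The next three lemmas are an instance of the classical Markov–Krein theory of Chebyshev systems [7]. We include the proofs.

**Lemma 3.7.** A nonzero $L\in V$ has at most three zeros in $[0,1]$, where an interior zero of both $L$ and $L'$ counts twice. Hence an element of $V$ can be given arbitrary values at four points, or arbitrary values and first derivatives at two interior points.

*Proof.* The function $w(1-w)L''$ is affine. If $L$ had four zeros, Rolle's theorem would give this function two zeros. Then $L$ would be affine, and hence zero. The second claim follows because $\dim V=4$. □

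For $0<\epsilon<1$, let $p^\epsilon$ be the mixture of $p$ and the uniform distribution, with weight $\epsilon$ on the latter.

**Lemma 3.8.** Every pair $p\ne q$ has a unique shadow $(s,t)$, and the shadows of $(p^\epsilon,q^\epsilon)$ converge to it as $\epsilon\to0$. If $p$ and $q$ are strictly positive, then $0<s<t<1$.

*Proof.* Two shadows give measures which agree on $V$ and have at most four atoms between them. By Lemma 3.7 these measures are equal. The measure $\mu_{s,t}$ has exactly one atom $w>1/2$, and if its mass is $m$ then

$$s=2m(1-w),\qquad t=2mw.\tag{5}$$

This proves uniqueness.

For existence, first let $p,q$ be strictly positive. Then $\mu=\mu_{p,q}$ has at least two atoms, all in the interior of some compact interval $I\subset(0,1)$. Put $z(w)=(w,\,w\ln w,\,(1-w)\ln(1-w))$, and let $Z$ be the convex hull of $z(I)$. The point $z_0=\int z\,d\mu$ is interior to $Z$. Otherwise a supporting hyperplane would give a nonzero $L\in V$ with $L\ge0$ on $I$ and $\int L\,d\mu=0$, and this $L$ would have two double zeros.

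For $y\in Z$, let $\phi(y)$ be the minimum of $-\int w^2\,d\nu$ over probability measures $\nu$ on $I$ with $\int z\,d\nu=y$. The minimum exists by weak compactness, and $\phi$ is finite and convex. So there is an affine function $\ell\le\phi$ with $\ell(z_0)=\phi(z_0)$. Testing against point masses shows that

$$H(w)=-w^2-\ell(z(w))\ge0\quad\text{on } I.$$

A minimizer $\nu$ for $z_0$ has $\int H\,d\nu=0$, so it is supported on the zeros of $H$.

The function $k=w(1-w)H''$ is a strictly convex quadratic. Suppose that $H$ had zeros $w_1<w_2<w_3$ in $I$. Then $k(w_2)\ge0$. On the other hand, $k$ is negative somewhere in each of $(w_1,w_2)$ and $(w_2,w_3)$. If not, $H$ would be convex on that interval, so $H$ and $k$ would vanish identically there. These signs contradict the convexity of $k$.

So $\nu$ has at most two atoms. It is not the point mass at $1/2$, because $\mathrm{JSD}(p,q)>0$. It therefore has one atom on each side of $1/2$, and (5) defines coins $0<s<t<1$ with $\mu_{s,t}=\nu$.

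For general $p\neq q$, any limit point $(s,t)$ of the shadows of $(p^\epsilon,q^\epsilon)$ has the required values of $K$, by continuity. These values force $s\ne t$, so the limit point is a shadow. Uniqueness gives convergence. □

**Lemma 3.9.** Let $p\ne q$ be strictly positive, with shadow $(s,t)$. If $G\in C^2(0,1)$ and $w(1-w)G''(w)$ is convex, then $\int G\,d\mu_{s,t}\le\int G\,d\mu_{p,q}$.

*Proof.* Let $w_1<w_2$ be the atoms of $\mu_{s,t}$. Choose $L\in V$ so that $H=G-L$ and $H'$ both vanish at $w_1$ and $w_2$. By Rolle's theorem, the convex function $w(1-w)H''$ has zeros $y_1<y_2$ in $(w_1,w_2)$. It is therefore nonpositive on $[y_1,y_2]$ and nonnegative elsewhere.

So $H$ is convex on $(0,y_1]$ and on $[y_2,1)$. It has a double zero in each of these intervals, so it is nonnegative on both. On $[y_1,y_2]$ it is concave with nonnegative end values. Hence $H\ge0$ everywhere, and

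$$\int G\,d\mu_{p,q}\ge\int L\,d\mu_{p,q}=\int L\,d\mu_{s,t}=\int G\,d\mu_{s,t}.\qquad\square$$

### 3.3 Chains of distributions

We now show that optimizing away the interior of a chain produces a function to which Lemma 3.9 applies.

Fix $n\ge2$, admissible divergences $D_1,\dots,D_n$ with associated functions $f_i,\delta_i,r_i$, and real numbers $c_1,\dots,c_{n-1}$. For $x\in(0,\infty)^{n+1}$, put

$$E(x)=\sum_{i=1}^n\delta_i(x_{i-1},x_i)-\sum_{i=1}^{n-1}c_ix_i .$$

Call $x_0$ and $x_n$ the *ends* of $x$. Call $x$ *balanced* if $\partial_iE(x)=0$ for $0<i<n$.

**Lemma 3.10.** Suppose that some balanced vector exists. Then every pair of positive ends belongs to exactly one balanced vector, and this vector minimizes $E$ among vectors with those ends. The minimum $g(x_0,x_n)$ is homogeneous and $C^2$. If $G(w)=g(1-w,w)$, then $w(1-w)G''(w)$ is convex.

*Proof.* Write $\xi_i=1/x_i$. By (2), the Hessian of $E$ at $x$, evaluated on $(x_iv_i)_i$, is

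$$\sum_{i=1}^n\frac{(v_{i-1}-v_i)^2}{r_i(\xi_{i-1},\xi_i)}.\tag{6}$$

This form is positive definite on the subspace $v_0=v_n=0$. So for given ends, a vector is balanced if and only if it is a minimizer, and there is at most one such vector.

*Step 1: existence.* We use the usual truncation argument for submodular functions. The mixed second partial derivatives of $E$ are nonpositive, so

$$E(x\wedge y)+E(x\vee y)\le E(x)+E(y),$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Let $b$ be balanced. Since $E$ is homogeneous, every positive multiple of $b$ is balanced.

Given the ends, choose $0<m<M$ with $mb_i\le x_i\le Mb_i$ for $i=0,n$. For any $x$ with these ends, $x\vee Mb$ has the same ends as $Mb$. So $E(x\vee Mb)\ge E(Mb)$, and therefore $E(x\wedge Mb)\le E(x)$. In the same way, $E(x\vee mb)\le E(x)$. We may thus minimize over the compact box $mb\le x\le Mb$, and a minimizer exists. Uniqueness shows that the minimizer, and hence $g$, is homogeneous in the ends.

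*Step 2: the Hessian of $g$.* By the implicit function theorem, the balanced vector is a $C^1$ function of its ends. The gradient of $g$ is $(\partial_0E,\partial_nE)$ evaluated at this vector. Hence $g$ is $C^2$, and its Hessian is the Schur complement obtained by minimizing (6) over $v_1,\dots,v_{n-1}$. By Cauchy–Schwarz, which here is the rule for resistors in series, the minimum is

$$\frac{(v_0-v_n)^2}{R(\xi_0,\xi_n)},\qquad R(\xi_0,\xi_n)=\sum_{i=1}^nr_i(\xi_{i-1},\xi_i).$$

In this sum the $\xi_i$ are the reciprocal coordinates of the balanced vector, regarded as homogeneous functions of $(\xi_0,\xi_n)$. Take $(x_0,x_n)=(1-w,w)$ and $(v_0,v_n)=(-1/(1-w),\,1/w)$. Since $R$ is homogeneous, we obtain

$$w(1-w)G''(w)=\frac1{R(w,1-w)}.\tag{7}$$

*Step 3: each $\xi_i$ is concave in $(\xi_0,\xi_n)$.* In reciprocal coordinates, the equations for being balanced are

$$B_i(\xi):=(f_i^*)'\Big(\frac{\xi_{i-1}}{\xi_i}\Big)+f_{i+1}'\Big(\frac{\xi_{i+1}}{\xi_i}\Big)-c_i=0,\qquad 0<i<n.$$

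Let $\xi$ and $\xi'$ be two solutions, and put $\sigma=\xi+\xi'$. Both ratios $\sigma_{i\pm1}/\sigma_i$ are convex combinations of the corresponding ratios for $\xi$ and $\xi'$, with the same weights $\xi_i/\sigma_i$ and $\xi_i'/\sigma_i$. By the concavity in Lemma 3.3, $B_i(\sigma)\ge0$.

Let $\zeta$ be the solution with the same ends as $\sigma$. We claim that $\sigma\le\zeta$. If not, $\max_j\sigma_j/\zeta_j>1$. Let $i$ be the first index where this maximum is attained. Then $0<i<n$, and

$$\frac{\sigma_{i-1}}{\sigma_i}<\frac{\zeta_{i-1}}{\zeta_i},\qquad\frac{\sigma_{i+1}}{\sigma_i}\le\frac{\zeta_{i+1}}{\zeta_i}.$$

So $B_i(\sigma)<B_i(\zeta)=0$, a contradiction. Thus each $\xi_i$ is superadditive in $(\xi_0,\xi_n)$. Being homogeneous, it is concave.

Each $r_i$ is concave and nondecreasing, so $R$ is concave. The reciprocal of a positive concave function is convex, and (7) finishes the proof. □

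**Proposition 3.11.** Let $p_0,\dots,p_n\in\Delta(\mathcal X)$ with $p_0\ne p_n$, and let $(s,t)$ be the shadow of $(p_0,p_n)$. For any admissible $D_1,\dots,D_n$, there are coins $s=t_0\le t_1\le\dots\le t_n=t$ with

$$D_i(t_{i-1},t_i)\le D_i(p_{i-1},p_i)\qquad(1\le i\le n).$$

*Proof.* By repeating the last distribution we may assume $n\ge2$. Suppose first that all $p_i$ are strictly positive, so that $0<s<t<1$.

Let $A$ be the set of $a\in\mathbb R^n$ for which some nondecreasing chain of coins from $s$ to $t$ has $D_i(t_{i-1},t_i)\le a_i$ for all $i$. This is a closed, convex, upward closed subset of $[0,\infty)^n$. Suppose that it omits $a^0=(D_i(p_{i-1},p_i))_i$. Then there is a vector $\lambda\ge0$ with $\lambda\cdot a^0<\inf_{a\in A}\lambda\cdot a$. The inequality survives a small increase of every $\lambda_i$, so we may take all $\lambda_i>0$. Replacing $D_i$ by $\lambda_iD_i$, we get

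$$\sum_iD_i(p_{i-1},p_i)<\sum_iD_i(t_{i-1},t_i),\tag{8}$$

where $(t_i)$ minimizes the right side among nondecreasing chains from $s$ to $t$.

This chain also minimizes among all chains of coins from $s$ to $t$. Indeed, given any such chain $(u_i)$, put $u_i'=\min(t,\max_{j\le i}u_j)$. Then either $u'_{i-1}=u'_i$ or $u_{i-1}\le u'_{i-1}<u'_i\le u_i$. By Lemma 3.4, no step of $(u_i')$ has larger divergence than the corresponding step of $(u_i)$.

Put $x^+=(t_i)_i$, $x^-=(1-t_i)_i$ and $E_0(x)=\sum_i\delta_i(x_{i-1},x_i)$. The minimized quantity is $E_0(x^+)+E_0(x^-)$. All $t_i$ lie in $(0,1)$, so $\partial_iE_0(x^+)=\partial_iE_0(x^-)$ for $0<i<n$. Take this common value as $c_i$. Then both $x^+$ and $x^-$ are balanced. Lemma 3.10, equation (4) and Lemma 3.9 give

$$\begin{aligned}
\sum_iD_i(p_{i-1},p_i)-\sum_ic_i&=\sum_\omega E\big(p_0(\omega),\dots,p_n(\omega)\big)\\
&\ge\sum_\omega g(p_0(\omega),p_n(\omega))=2\int G\,d\mu_{p_0,p_n}\\
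&\ge2\int G\,d\mu_{s,t}=g(s,t)+g(1-s,1-t)\\
&=E(x^+)+E(x^-)=\sum_iD_i(t_{i-1},t_i)-\sum_ic_i .
\end{aligned}$$

This contradicts (8).

In general, apply the strictly positive case to the $p_i^\epsilon$. By data processing, $D_i(p^\epsilon_{i-1},p^\epsilon_i)\le D_i(p_{i-1},p_i)$. Take a limit point of the resulting chains of coins as $\epsilon\to0$. Its ends are $s$ and $t$ by Lemma 3.8, and the inequalities survive by lower semicontinuity. □

The shadow depends only on the ends of the chain. This lets us treat all chains at once, by adapting McShane's formula for extending Lipschitz functions [11].

**Theorem 3.12.** Let $p\ne q$ in $\Delta(\mathcal X)$ have shadow $(s,t)$. There is a function $\Phi:\Delta(\mathcal X)\to[0,1]$ with $\Phi(p)=s$ and $\Phi(q)=t$, such that

$$D(\Phi(u),\Phi(v))\le D(u,v)$$

for all $u,v\in\Delta(\mathcal X)$ and all admissible $D$. In particular, $\Phi$ is short (that is, 1-Lipschitz) for $d$ and preserves the distance from $p$ to $q$.

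*Proof.* A *route* to $u$ is a sequence $p=p_0,\dots,p_n=u$, with $n\ge0$, together with admissible divergences $D_1,\dots,D_n$. Its *reach* is $U^{D_n}_{a_n}\cdots U^{D_1}_{a_1}(s)$, where $a_i=D_i(p_{i-1},p_i)$. Let $\Phi(u)$ be the infimum of the reaches of all routes to $u$. Every reach is at least $s$, so the empty route gives $\Phi(p)=s$.

A route to $u$ extends by one step to a route to $v$. Since the functions $U^D_a$ are nondecreasing and right continuous,

$$\Phi(v)\le U^D_{D(u,v)}(\Phi(u)).$$

If $\Phi(u)\le\Phi(v)$, the desired inequality follows from (3). Otherwise, apply the same argument to $D^*$, with $u$ and $v$ exchanged.

Given a route to $q$, Proposition 3.11 provides coins from $s$ to $t$ with $t_i\le U^{D_i}_{a_i}(t_{i-1})$. By induction, the reach of the route is at least $t$. So $\Phi(q)\ge t$. On the other hand, $d(s,\Phi(q))\le d(p,q)=d(s,t)$. Lemma 3.4 now gives $\Phi(q)=t$. □

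**Remark 3.13.** In general $\Phi$ cannot come from a Markov kernel. By strict convexity, a kernel $\mathcal X\to\{0,1\}$ strictly decreases $\mathrm{JSD}(p,q)$ whenever the likelihood ratio of $p$ and $q$ takes more than two values.

## 4 Finite graphical models

We recall the definitions of [15, Section 4].

**Definition 4.1.** A *model* $M$ consists of a finite directed acyclic graph of variables, a finite set of values for each variable, and a Markov kernel for each variable given its parents. For a set $X$ of variables, $M[X]$ is the product of their value sets. For disjoint sets $X,Y$ and $x\in M[X]$, we write $P_M(Y\mid\operatorname{do}x)$ for the distribution of $Y$ when $X$ is fixed at $x$ and all other variables are drawn from their kernels. The set $X$ may be empty.

**Definition 4.2.** An *abstraction* $\alpha:M\to M'$ consists of a surjection from a subset of the variables of $M$ onto the variables of $M'$, and a surjection $M[\alpha^{-1}v]\to M'[v]$ for each variable $v$ of $M'$. We write $\alpha$ for all these maps and their products. Abstractions compose by composing these maps. For a divergence $D$, put

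$$e_D(\alpha)=\max_{X,Y,x}D\Big(\alpha_*P_M(\alpha^{-1}Y\mid\operatorname{do}x),\;P_{M'}(Y\mid\operatorname{do}\alpha x)\Big),$$

where $X,Y$ are disjoint sets of variables of $M'$ and $x\in M[\alpha^{-1}X]$. The *error* of $\alpha$ is $e(\alpha)=\sqrt{e_{\mathrm{JSD}}(\alpha)}$. This defines the $\mathsf{Err}$-category $\mathsf{FinMod}$.

### 4.1 Error patterns

**Proposition 4.3.** Consider a diagram of shape $P$ in $\mathsf{FinMod}$, and let $i<j$ in $P$. There are coins $(t_k)_{k\le j}$ such that $d(t_i,t_j)=e(\alpha_{ij})$, and

$$D(t_k,t_l)\le e_D(\alpha_{kl})$$

for all $k<l\le j$ and all admissible $D$.

*Proof.* If $e(\alpha_{ij})=0$, take all the coins equal. Otherwise, choose $X,Y,x$ attaining $e(\alpha_{ij})$, and put $\bar x=\alpha_{ij}x$. For $k\le j$, let $Z_k$ be the set of $z\in M_k[\alpha_{kj}^{-1}X]$ with $\alpha_{kj}z=\bar x$. For $z\in Z_k$, put

$$q_k(z)=(\alpha_{kj})_*P_{M_k}(\alpha_{kj}^{-1}Y\mid\operatorname{do}z)\in\Delta(M_j[Y]).$$

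Let $k<l\le j$. The diagram commutes and the maps on values are surjective, so $\alpha_{kl}$ maps $Z_k$ onto $Z_l$. Data processing along $\alpha_{lj}$ gives

$$D\big(q_k(z),q_l(\alpha_{kl}z)\big)\le e_D(\alpha_{kl})\qquad(z\in Z_k).\tag{9}$$

Apply Theorem 3.12 to the pair $(q_i(x),q_j(\bar x))$, with shadow $(s,t)$, and define

$$t_k=\min_{z\in Z_k}\Phi(q_k(z)).$$

If $t_k\le t_l$, choose $z$ attaining $t_k$. Then

$$\Phi(q_k(z))=t_k\le t_l\le\Phi(q_l(\alpha_{kl}z)).$$

If $t_l\le t_k$, use surjectivity to choose $z$ such that $\alpha_{kl}z$ attains $t_l$. Then

$$\Phi(q_l(\alpha_{kl}z))=t_l\le t_k\le\Phi(q_k(z)).$$

In both cases Lemma 3.4, Theorem 3.12 and (9) give $D(t_k,t_l)\le e_D(\alpha_{kl})$.

Finally, $Z_j=\{\bar x\}$, so $t_j=t$, while $t_i\le s$. Hence $d(t_i,t_j)\ge d(s,t)=e(\alpha_{ij})$. The reverse inequality was just proved. □

For the converse, call a pair $\gamma=\big(j_\gamma,(t^\gamma_k)_{k\le j_\gamma}\big)$, consisting of an element of $P$ and a family of coins, a *configuration* with *top* $j_\gamma$.

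**Lemma 4.4.** For any finite nonempty set $\Gamma$ of configurations, there is a diagram of shape $P$ with

$$e(\alpha_{kl})=\max\{d(t^\gamma_k,t^\gamma_l):\gamma\in\Gamma,\ l\le j_\gamma\},$$

where an empty maximum is zero.

*Proof.* Let $M_k$ have a root $C$, uniformly distributed on $\Gamma$, and a binary child $Y_\gamma$ of $C$ for each $\gamma$ with $k\le j_\gamma$. If $C=\gamma$, let $Y_\gamma\sim\mathrm{Bern}(t^\gamma_k)$. Otherwise let $Y_\gamma=0$. For $k\le l$, the variables of $M_l$ are among those of $M_k$. Let $\alpha_{kl}$ keep these variables, with their values unchanged. This is a diagram of shape $P$.

Fix an intervention on variables of $M_l$, and perform it in both models. Then $C$ has the same law in both. Given $C=\gamma$, every variable of $M_l$ other than $Y_\gamma$ is constant, with the same value in both models. The only possible difference is that $Y_\gamma$, if it belongs to $M_l$ and is not intervened on, has law $t_k^\gamma$ in one model and $t_l^\gamma$ in the other. Convexity and data processing bound $e(\alpha_{kl})$ by the stated maximum. Setting $C=\gamma$ and observing $Y_\gamma$ attains each term. □

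**Theorem 4.5.** Let $P$ be a finite partially ordered set. A family of numbers $(e_{kl})_{k<l}$ is the error pattern of a diagram of shape $P$ in $\mathsf{FinMod}$ if and only if, for every $i<j$, there are coins $(t_k)_{k\le j}$ with

$$d(t_i,t_j)=e_{ij}\qquad\text{and}\qquad d(t_k,t_l)\le e_{kl}\ \text{ for all }k<l\le j.$$

*Proof.* Necessity is Proposition 4.3. For sufficiency, apply Lemma 4.4 to one such configuration for each pair $i<j$. If there are no such pairs, there is nothing to prove. □

### 4.2 The composition law

**Definition 4.6.** For $a_1,\dots,a_n\ge0$, let

$$F_n(a_1,\dots,a_n)=\max\{d(t_0,t_n):t_0,\dots,t_n\in[0,1],\ d(t_{i-1},t_i)\le a_i\}.$$

The function $F_n$ is nondecreasing, and by compactness it is continuous from above. Replacing every $t_i$ by $1-t_i$ if necessary, we may assume $t_0\le t_n$. Then $t_n\le T_{a_n}\cdots T_{a_1}(t_0)$, and so

$$F_n(a_1,\dots,a_n)=\max_{0\le s\le1}d\big(s,\;T_{a_n}\cdots T_{a_1}(s)\big).\tag{10}$$

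**Theorem 4.7.** For all composable abstractions $\alpha_1,\dots,\alpha_n$,

$$e(\alpha_n\cdots\alpha_1)\le F_n\big(e(\alpha_1),\dots,e(\alpha_n)\big).$$

For every $(a_1,\dots,a_n)\in[0,1]^n$, equality holds for some abstractions with $e(\alpha_i)=a_i$. Thus $F_n$ is the smallest $n$-step composition law of $\mathsf{FinMod}$.

*Proof.* The inequality is Proposition 4.3 for the pair $0<n$ in $\{0<\dots<n\}$.

For equality, apply Lemma 4.4 to $n+1$ configurations. The first is a chain attaining $F_n(a_1,\dots,a_n)$, with top $n$. For each $i\ge1$, add the configuration with top $i$ in which $t_k=0$ for $k<i$ and $d(0,t_i)=a_i$. Such a $t_i$ exists because $d(0,1)=1$. In the resulting diagram, step $i$ has error $a_i$. The composite has error at least $F_n(a_1,\dots,a_n)$, and hence exactly that. □

**Corollary 4.8.** A triple $(a,b,c)\in[0,1]^3$ occurs as $(e(\alpha),e(\beta),e(\beta\alpha))$ if and only if $c\le F_2(a,b)$ and $b\le F_2(a,c)$.

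*Proof.* For $0\le\theta\le1$, the map $t\mapsto\theta t$ on coins comes from a Markov kernel. Applying it to an optimal chain and varying $\theta$ shows that every value in $[0,F_2(a,b)]$ is the distance between the ends of a chain with steps at most $a$ and $b$. So the conditions of Theorem 4.5 for the pairs $0<2$ and $1<2$ are the two stated inequalities. The condition for $0<1$ always holds. □

Rischel [15, Remark 4.20] considered measuring error by Kullback–Leibler divergence. It was shown in [16] that small errors of that kind put no bound on the Kullback–Leibler error of the composite. They do bound its Jensen–Shannon error, and we can say exactly how.

**Corollary 4.9.** Let $D_1,\dots,D_n$ be admissible, and let $b_1,\dots,b_n\ge0$. The largest value of $e(\alpha_n\cdots\alpha_1)$ subject to $e_{D_i}(\alpha_i)\le b_i$ for all $i$ is

$$\max_{0\le s\le1}d\big(s,\;U^{D_n}_{b_n}\cdots U^{D_1}_{b_1}(s)\big).$$

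*Proof.* By Proposition 4.3, the error is at most the largest $d(t_0,t_n)$ over chains of coins with $D_i(t_{i-1},t_i)\le b_i$. This set of chains is compact, and the argument for (10) identifies the maximum. Every chain of coins is realized by models with one binary variable, with abstractions that are the identity on values. □

**Remark 4.10.** In the variant of [16], a transformation also carries kernels which implement high-level interventions as random low-level ones. Given a chain of these, fix an intervention on the last model, implement it in each earlier model, and push the outcomes forward. By convexity and data processing, this gives distributions with $d(p_{i-1},p_i)\le e(\alpha_i)$. So Proposition 3.11 makes $F_n$ a composition law there too, and one-variable models show that it is the smallest.

### 4.3 Comparison with the earlier bounds

For a symmetric list of errors of even length, the maximum in (10) can be located.

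**Proposition 4.11.** Let $n=2m$, and suppose that $a_i=a_{n+1-i}$ for all $i$. Put $\tau=T_{a_n}\cdots T_{a_{m+1}}(1/2)$. Then $F_n(a_1,\dots,a_n)=\sqrt{1-h(\tau)}$.

*Proof.* The chain from $1/2$ to $\tau$, together with its mirror image, shows that $F_n\ge d(1-\tau,\tau)=\sqrt{1-h(\tau)}$.

Conversely, take a chain $(t_i)$ as in Definition 4.6, with $t_0\ne t_n$. Let $p_i$ be the joint law of a fair bit and a second bit, which is drawn from $t_i$ if the first bit is $0$ and from $t_{n-i}$ otherwise. Then

$$\mathrm{JSD}(p_{i-1},p_i)\le\tfrac12(a_i^2+a_{n+1-i}^2)=a_i^2,\qquad d(p_0,p_n)=d(t_0,t_n).$$

Flipping the first bit exchanges $p_0$ and $p_n$, so $K(p_0,p_n)=K(p_n,p_0)$. Hence, if $(s,t)$ is the shadow of this pair, so is $(1-t,1-s)$. By uniqueness, $s=1-t$.

Proposition 3.11 gives coins $1-t=u_0,\dots,u_n=t$ with steps at most $a_i$. Replacing $u_i$ by $1-u_{n-i}$ if necessary, we have $u_m\le1/2$. So $t\le\tau$, and $d(t_0,t_n)=d(1-t,t)\le d(1-\tau,\tau)$. □

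**Example 4.12.** For two steps of equal error, Proposition 4.11 gives the following rounded values.

| $a$ | additive bound [15, 16] | spherical bound (1) | $F_2(a,a)$ |
|---|---|---|---|
| $0.3$ | $0.600$ | $0.586$ | $0.582$ |
| $0.5$ | $1.000$ | $0.935$ | $0.918$ |

Two steps of error $a$ can produce the maximal error $1$ exactly when $a\ge d(1/2,1)\approx0.558$.

Now take four steps of error $0.3$. Grouping them in pairs and using $F_2$ gives only the trivial bound $1$, since $0.582>0.558$. But $\mathrm{JSD}(0.5,0.83)\approx0.0911$ and $\mathrm{JSD}(0.83,1)\approx0.0907$ both exceed $0.3^2$, so $F_4(0.3,0.3,0.3,0.3)<1$. Hence the optimal laws do not come from iterating any associative operation on errors.

**Proposition 4.13.** For all $a,b\in(0,1]$, we have $F_2(a,b)<S(a,b)<a+b$.

*Proof.* The second inequality is clear. Since $1-\mathrm{JSD}$ is a positive definite kernel [6, 10], there are unit vectors $\psi(t)$ with $\langle\psi(s),\psi(t)\rangle=1-\mathrm{JSD}(s,t)$. The angle between them is $2\arcsin(d(s,t)/\sqrt2)$. Also

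$$S(a,b)=\sqrt2\,\sin\big(\arcsin(a/\sqrt2)+\arcsin(b/\sqrt2)\big),$$

which is strictly increasing in each variable on $[0,1]^2$.

Take coins $t_0,t_1,t_2$ attaining $F_2(a,b)$. If two of them coincide, then $F_2(a,b)\le\max(a,b)<S(a,b)$. Otherwise it suffices to show that the $\psi(t_k)$ are linearly independent, because the triangle inequality for their angles is then strict.

Suppose that $\sum_kc_k\psi(t_k)=0$. Pairing with $\psi(u)$ and differentiating twice in $u$ gives the identity of rational functions

$$\sum_kc_k\Big(\frac1u+\frac1{1-u}-\frac1{t_k+u}-\frac1{2-t_k-u}\Big)=0.$$

The $k$th bracket has a pole outside $[0,1]$, at $-t_k$ or at $2-t_k$, which no other bracket shares. So every $c_k$ is zero. □

For small errors, $S(a,b)=a+b-(\frac14+o(1))\,ab(a+b)$. The optimal constant is larger.

**Proposition 4.14.** As $a+b\to0$ with $a,b>0$,

$$F_2(a,b)=a+b-\Big(\frac{\ln2}2+o(1)\Big)\,ab(a+b).$$

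*Proof.* For coins $s\le t$,

$$\mathrm{JSD}(s,t)=\int_s^t\!\!\int_s^t\kappa(u,v)\,du\,dv,\qquad\kappa(u,v)=\frac1{(2\ln2)(u+v)(2-u-v)}.$$

Indeed, in the open square both sides have mixed derivative $-2\kappa(s,t)$, and both vanish together with their first derivatives on the diagonal. Continuity extends the identity to the boundary.

Let $s<m<t$, with $a'=d(s,m)$, $b'=d(m,t)$ and $c=d(s,t)$. Then $c^2=a'^2+b'^2+2a'b'\gamma$, where $\gamma=\frac1{a'b'}\int_s^m\!\int_m^t\kappa>0$. Equivalently,

$$c=\frac{a'+b'}{\sqrt{1+Qa'b'}},\qquad Q=\frac{2(1-\gamma)}{c^2}=\frac2{1+\gamma}\cdot\frac{1-\gamma^2}{c^2}.\tag{11}$$

Draw $(u,u')\in[s,m]^2$ and $(v,v')\in[m,t]^2$ independently, each with density proportional to $\kappa$. Then

$$\gamma^2=\mathbb E\,\frac{\kappa(u,v')\kappa(u',v)}{\kappa(u,u')\kappa(v,v')}=\mathbb E\,(1-A)(1-B),$$

where

$$A=\frac{(v-u)(v'-u')}{(u+v')(u'+v)},\qquad B=\frac{(v-u)(v'-u')}{(2-u-v')(2-u'-v)}.$$

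Both $A$ and $B$ lie in $[0,1]$, so $\gamma\le1$. Under uniform densities, their common numerator has mean $(t-s)^2/4$.

Consider a sequence of such triples with $c\to0$. After passing to a subsequence, $s$ and $t$ have a common limit $\tau$. If $0<\tau<1$, the densities become uniform, and

$$1-\gamma^2\sim\frac{(t-s)^2}{16}\Big(\frac1{\tau^2}+\frac1{(1-\tau)^2}\Big),\qquad c^2\sim\frac{(t-s)^2}{(8\ln2)\,\tau(1-\tau)}.$$

So $Q\to\frac{\ln2}2\big(\frac{1-\tau}\tau+\frac\tau{1-\tau}\big)\ge\ln2$, with equality when $\tau=1/2$.

Suppose that $\tau=0$; the case $\tau=1$ is symmetric. On any square $[y_0,y_1]^2$ with $y_1\le1/2$, we have $\kappa\ge1/(8y_1\ln2)$. The mean of $\kappa$ on this square is at most $1/y_1$, because $y_0+\theta(y_1-y_0)\ge\theta y_1$ and $\int_0^1\!\int_0^1(\theta+\theta')^{-1}\,d\theta\,d\theta'=2\ln2$. So each of our two densities is at least $1/(8\ln2)$ times the uniform one. Therefore

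$$1-\gamma^2\ge\mathbb EA\ge\frac{(t-s)^2}{16(8\ln2)^2\,t^2},\qquad c^2\le\frac{(t-s)^2}t,$$

and $Q\to\infty$. We conclude that $\liminf Q\ge\ln2$ as $c\to0$.

Fix $0<k<\ln2$. The function $(a+b)/\sqrt{1+kab}$ is increasing in each variable on $[0,1]^2$. When $a+b$ is small, applying (11) to a nondecreasing optimal chain therefore gives $F_2(a,b)\le(a+b)/\sqrt{1+kab}$. The same bound is immediate if one step of that chain is zero. Conversely, taking $m=1/2$, $a'=a$ and $b'=b$ gives $Q\to\ln2$. Hence

$$F_2(a,b)=\frac{a+b}{\sqrt{1+(\ln2+o(1))\,ab}},$$

and expanding the square root proves the claim. □

## 5 Profinite models

In [15, Section 5], an infinite model $X$ is described by its finite views. For each finite model $M$, there is a set $X(M)$ of views, each with an error. An abstraction $\beta:M\to M'$ sends $m\in X(M)$ to $\beta m\in X(M')$, functorially, with $e(\beta m)\le e(\beta)+e(m)$. A morphism $\alpha:X\to Y$ is a natural family of maps $Y(M)\to X(M)$, written $m\mapsto m\alpha$. Its error is

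$$e(\alpha)=\max\Big(0,\ \sup_{M,m}\big(e(m\alpha)-e(m)\big)\Big).$$

**Definition 5.1.** We call $X$ an *exact limit* if there is a cofiltered diagram $(N_\lambda)$ of finite models and exact abstractions with $X(M)=\operatorname{colim}_\lambda\mathsf{FinMod}(N_\lambda,M)$, the error of a view being the infimum of the errors of its representatives.

This is how infinite graphs, Poisson processes and discrete dynamical systems are presented in [15, Examples 5.12–5.14]. We consider only profinite models of this form.

**Proposition 5.2.** The function $F_n$ is the smallest $n$-step composition law for morphisms between exact limits.

*Proof.* Fix $\epsilon>0$. In an exact limit, the class of the identity of $N_\lambda$ is a view of error zero. So every view $m$ can be written as $\beta\pi$, where $\pi$ is an exact view and $e(\beta)\le e(m)+\epsilon$.

Let $\alpha_i:X_{i-1}\to X_i$ have error $a_i$, and let $m$ be a view of $X_n$. Write $m=\beta\pi_n$ as above. For $i=n,\dots,1$ in turn, the view $\pi_i\alpha_i$ has error at most $a_i$. So we may write $\pi_i\alpha_i=\beta_i\pi_{i-1}$, with $\pi_{i-1}$ exact and $e(\beta_i)\le a_i+\epsilon$. By naturality,

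$$m\alpha_n\cdots\alpha_1=\beta\beta_n\cdots\beta_1\pi_0 .$$

By Theorem 4.7, this view has error at most $e(m)+\epsilon+F_n(a_1+\epsilon,\dots,a_n+\epsilon)$. Since $F_n$ is continuous from above, letting $\epsilon\to0$ gives $e(\alpha_n\cdots\alpha_1)\le F_n(a_1,\dots,a_n)$.

Finite models are exact limits, and an abstraction keeps its error when regarded as a morphism between them. One inequality is subadditivity, and the other comes from the identity view. So the examples of Theorem 4.7 show that no smaller law holds. □
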